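# How Many Refits Does Importance Sampling Cross-Validation Need? Matching Bounds for Log-Concave Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling approximates all $n$ leave-one-out predictive densities from one set of posterior draws. Where it fails, the model is fitted again, and Pareto smoothed importance sampling selects these cases with the diagnostic $\hat k$. We determine how far the number of refits can be reduced in regressions with $D$ coefficients, a log-concave prior, and positive likelihoods that are log-concave in a linear predictor. We consider procedures that use independent posterior draws and the likelihoods, but not the prior. They must obtain every log predictive density to within $\varepsilon$ with high probability, and their refits are averaged over data generated by the model. For small $\varepsilon$, $D\ge9\log(1/\varepsilon)$, and enough observations and draws, the optimal worst-case number of refits is of order $D/(\varepsilon\log(1/\varepsilon))$, independently of $n$. In contrast, the $\hat k$ rule can refit all $n$ observations when $D=1$, and every reliable rule that sees the likelihoods only at the draws must refit a fixed fraction of them. The upper bound rests on an inequality that needs no smoothness or design condition: in these models, the squared Hellinger distances between the posterior and the leave-one-out posteriors have expected sum at most $27D$.

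## 1. Introduction

Leave-one-out cross-validation (LOO) assesses a Bayesian model through the quantities $\mathrm{elpd}_i=\log p(y_i\mid y_{-i})$. Write $g(\theta)=p(\theta\mid y)$ and $p_i(\theta)=p(\theta\mid y_{-i})$. Then
$$
\mathrm{elpd}_i=-\log \mathrm E_g(r_i),\qquad r_i(\theta)=\frac1{p(y_i\mid\theta)}\propto\frac{p_i(\theta)}{g(\theta)},
$$
so draws $\theta_1,\dots,\theta_S$ from $g$ give importance sampling estimates of all $n$ terms (Gelfand, Dey and Chang, 1992).

An estimate fails when $p_i$ has mass in a region that the draws do not reach. Vehtari, Simpson, Gelman, Yao and Gabry (2024) detect this by fitting a generalized Pareto distribution to the largest ratios. Their procedure PSIS-LOO+ refits the model without observation $i$ whenever the fitted shape $\hat k_i$ exceeds $0.7$. Refits then dominate the cost of cross-validation. In their protein expression study, the importance sampling took under a minute and the 405 refits took 42 hours. This raises the question of how many refits a better diagnostic could save.

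We answer it, in the worst case, for the log-concave regressions and procedures defined in Section 2.1. We

- prove that the total influence of the observations is at most $27D$ on average under the model, whatever the sample size and design, and extend this to hierarchical priors;
- give a rule that is accurate to $\varepsilon$ with high probability on every data set, and makes $O(D/(\varepsilon\log(1/\varepsilon)))$ refits on average under the model;
- prove a matching lower bound for small $\varepsilon$ and large enough $D$ and $n$, valid for any number of draws;
- show that $\hat k$, and every reliable replacement based on the matrix of log likelihood values, can need order $n$ refits with a single parameter.

The results are theoretical. We assume exact independent draws and have not optimized the constants.

## 2. Choosing Refits by Leverage

### 2.1 Models and Procedures

A *log-concave regression* has a log-concave prior density on $\mathbb R^D$, fixed covariates $x_1,\dots,x_n$, and conditionally independent observations with densities $f_i(y_i\mid x_i^\top\theta)$. Each function $\eta\mapsto f_i(y\mid\eta)$ is positive and log-concave. Examples are logistic, probit and Poisson regression, and linear regression with normal or Laplace errors of known scale. We write
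$$\ell_i(\eta)=-\log f_i(y_i\mid\eta)$$
and denote its right derivative by $\ell_i'$. We consider only data for which $g$ and all $p_i$ are proper, which holds almost surely under the model.

A *procedure* receives the data, the covariates, the functions $f_i$, and $S$ independent draws from $g$. It does not receive the prior, since otherwise it would know the whole model and could refit internally. It may request refits adaptively, at most one per observation. A refit of $i$ returns $S$ independent draws from $p_i$ and a number within $\varepsilon$ of $\mathrm{elpd}_i$.

The procedure is *$(\varepsilon,\delta)$-reliable* if, with probability at least $1-\delta$, it reports all $n$ values to within $\varepsilon$. This must hold for every log-concave regression of the given size, every data set, and any admissible numbers returned by the refits. Throughout, $\lambda=\log(1/\varepsilon)$.

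### 2.2 Estimating Leverage from Pairs of Draws

Let $\theta,\tilde\theta$ be independent draws from $g$, and put $\eta_i=x_i^\top\theta$ and $\tilde\eta_i=x_i^\top\tilde\theta$. Define the *leverage*
$$
a_i=\tfrac12\mathrm E\big[(\eta_i-\tilde\eta_i)\big(\ell_i'(\eta_i)-\ell_i'(\tilde\eta_i)\big)\big]\ge0 .
$$
In a normal linear model with known variance and a normal prior, $a_i$ is the hat value. There it also equals the true Pareto shape of $r_i$.

A sample average can badly underestimate $a_i$, because $\ell_i'$ may be huge on a thin set that contains no draws. We instead pull the two draws apart and ask which observation objects first. With $\bar\theta=(\theta+\tilde\theta)/2$ and $w=(\theta-\tilde\theta)/2$, set
$$
\Delta_i(t)=\ell_i\big(x_i^\top(\bar\theta+e^tw)\big)+\ell_i\big(x_i^\top(\bar\theta-e^tw)\big)-\ell_i(\eta_i)-\ell_i(\tilde\eta_i),\qquad t\ge0 .
$$
Take independent standard exponential variables $E_i$ and let $T_i=\inf\{t:\Delta_i(t)\ge E_i\}$. The pair *votes* for the observation with the smallest $T_i$, and abstains if all $T_i$ are infinite.

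**Lemma 1.** *In a log-concave regression, for any data, a pair votes for $i$ with probability at least $a_i/D$. In particular, $\sum_i a_i\le D$.*

The proof is in Appendix A. The winner can be found by a one-dimensional search in $t$, without evaluating the prior.

### 2.3 The Proposed Rule

Leverage measures the curvature of $\ell_i$ and ignores its slope, so we add a check on the spread of the log likelihood.

> **Algorithm 1.** Input: an even number $S$ of posterior draws, and $\varepsilon\le1/10$.
>
> 1. Set $\tau=\varepsilon\lambda/1000$ and $\sigma=1/(120\lambda)$. Split the draws into $K=S/2$ pairs and let each pair vote.
> 2. Refit every $i$ with at least $K\tau/(2D)$ votes.
> 3. Refit every remaining $i$ for which $|\ell_i(\eta_i)-\ell_i(\tilde\eta_i)|>\sigma$ in at least half of the pairs.
> 4. For all other $i$, let $m_i$ be a sample median of the ratios $r_i(\theta_s)$, and report
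> $$-\log\Big(\frac1S\sum_{s=1}^S\min\{r_i(\theta_s),\,e^3m_i\}\Big).$$

Step 4 is a form of truncated importance sampling (Ionides, 2008). In step 2 the observations compete for a fixed number of votes. The next example shows what can happen without that competition.

**Example 1.** Let $D=1$, $n\ge2$, $\theta\sim\mathrm N(0,1)$, and
$$
\Pr(y_i=1\mid\theta)=\operatorname{logit}^{-1}(x_i\theta),\qquad x_i=\gamma(1+i/n).
$$
After rescaling, this is logistic regression with covariates in $(1,2]$ and prior standard deviation $\gamma$. Generate the data from the model, fix $n$ and $S\ge25$, and let $\gamma\to\infty$.

With probability tending to one, all $y_i$ are equal. By symmetry, take them to be 1. The posterior and every $p_i$ then converge in total variation to the half-normal distribution. Every $\mathrm{elpd}_i$ tends to zero, and so does its plain importance sampling estimate. Nevertheless $\min_i\hat k_i\to\infty$ in probability (Appendix F). Thus PSIS-LOO+ refits all $n$ observations, although the model is correct and every plain estimate is accurate.

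## 3. How Many Refits Are Needed

### 3.1 Few Observations Are Influential

Let $H^2(u,v)=1-\int\sqrt{uv}$ denote squared Hellinger distance. We measure the influence of observation $i$ by
$$
d_i^2=1-\Big(\int\sqrt{g\,p_i}\Big)^2 .
$$
It lies between $H^2(g,p_i)$ and $2H^2(g,p_i)$. It also controls large importance ratios. Where $p_i>4g$ we have $p_i\le4(\sqrt{p_i}-\sqrt g)^2$, so this region has target mass at most $8d_i^2$.

The next two theorems are proved in Appendix C.

**Theorem 2.** *Suppose the data are drawn from the prior predictive distribution of a log-concave regression. Then $\mathrm E\,d_i^2\le27\,\mathrm E\,a_i$ for each $i$, and hence*
$$
\mathrm E\sum_{i=1}^nd_i^2\le27D .
$$

The order cannot be improved. With a normal prior and one increasingly precise normal observation of each coordinate, the sum tends to $D$. Some assumption on the data is also necessary. In a normal location model with observations split evenly between $\pm M$, the sum tends to $n$ as $M\to\infty$.

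The theorem also gives a learning curve. In any Bayesian model, for data drawn from that model, Bayes' rule shows that
$$
\mathrm E\,H^2(g,p_i)=\mathrm E\,H^2\big(p(y_i=\cdot\mid\theta),\,p(y_i=\cdot\mid y_{-i})\big). \tag{1}
$$
Suppose the covariates are independent draws from any one distribution and all $f_i$ are equal. By symmetry, the posterior predictive based on $n$ observations then has Bayes squared Hellinger risk at most $27D/(n+1)$. There is no logarithmic factor and no dependence on the scale of the prior.

Many priors are log-concave only after conditioning on hyperparameters. The extra cost is a mutual information $I$.

**Theorem 3.** *Suppose the model is a log-concave regression given hyperparameters $\phi$, and the data are drawn from its prior predictive distribution. Define $d_i$ using the joint posteriors of $(\theta,\phi)$. Then*
$$
\mathrm E\sum_{i=1}^nd_i^2\le432D+8I(\phi;y).
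$$

If $\phi$ enters only through the prior, then $I(\phi;y)\le I(\phi;\theta)$, which does not depend on $n$. For example, let $\theta_j=s_jZ_j$, with independent standard normal $Z_j$ that are independent of the scales $s$. With $h$ denoting differential entropy,
$$I(s;\theta)\le\sum_j\big[h(\log s_j+\log|Z_j|)-h(\log|Z_j|)\big].$$
This is $O(D)$ when the variances of the $\log s_j$ are bounded, as they are for the horseshoe prior.

### 3.2 Order $D/(\varepsilon\lambda)$ Refits Are Enough

**Theorem 4.** *There is a universal constant $C$ with the following property. Let $0<\varepsilon\le1/10$, $0<\delta<1$, and let $S$ be even with*
$$
S\ge C\Big(\frac1{\varepsilon^2}+\frac D{\varepsilon\lambda}\Big)\log\frac{2n}\delta .
$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-reliable. If the data are drawn from the prior predictive distribution of the log-concave regression being fitted, its expected number of refits is at most $CD/(\varepsilon\lambda)$.*

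The proof is in Appendix D. Correctness of the model is used only to count the refits in step 3. Misspecification can make the algorithm expensive, but the accuracy guarantee still holds.

### 3.3 No Procedure Does Better

**Theorem 5.** *There is a universal $c>0$ with the following property. Let $0<\varepsilon\le1/100$, $D\ge9\lambda$ and $n\ge D/(\varepsilon\lambda)$, and let $S$ be arbitrary. There is a logistic regression, with offsets and a uniform prior on a convex body, on whose prior predictive data every $(\varepsilon,1/4)$-reliable procedure makes at least $cD/(\varepsilon\lambda)$ refits in expectation.*

The construction in Appendix E explains the logarithm. A ball of dimension about $8\log(1/\varepsilon)$ holds order $1/\varepsilon$ largely disjoint caps, each with mass of order $\varepsilon$. Each observation hides one cap from the posterior.

### 3.4 The Log Likelihood Matrix Is Not Enough

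Algorithm 1 differs from PSIS-LOO+ in two ways. It evaluates the likelihoods away from the draws, and it compares observations with one another. Both features are necessary.

**Theorem 6.** *Fix $n\ge2$, $S$, $0<\varepsilon\le1/10$ and $0<\delta\le1/4$. Consider $(\varepsilon,\delta)$-reliable procedures with either of the following restrictions.*

1. *The procedure sees the likelihoods only through their values at the draws it receives.*
2. *The decision to refit $i$, and the estimate reported if it is not refitted, depend only on the posterior draws, on $(x_i,y_i,f_i)$, and on independent randomness.*

*For all large $\gamma$, every such procedure makes at least $(1-3\delta)n$ refits in expectation in the model of Example 1. This holds even if it is told the prior.*

The proof is in Appendix E. The false alarms of Example 1 therefore cannot be removed safely by changing the threshold or the tail estimator, or by ignoring $\hat k$ when the ratios are nearly constant. Table 1 collects the results.

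| Rule | Worst-case expected refits | Source |
|---|---|---|
| $\hat k>0.7$ | arbitrarily close to $n$, with $D=1$ | Example 1 |
| Reliable, using likelihoods only at the draws | at least $(1-3\delta)n$, with $D=1$ | Theorem 6 |
| Reliable, one observation at a time | at least $(1-3\delta)n$, with $D=1$ | Theorem 6 |
| Algorithm 1 | at most $CD/(\varepsilon\lambda)$ | Theorem 4 |
| Any reliable procedure | at least $cD/(\varepsilon\lambda)$ | Theorem 5 |

*Table 1: Refits in correctly specified log-concave regressions, in the parameter ranges of the cited results.*

## 4. Discussion

For log-concave regression, the number of refits is governed by the number of parameters, provided that the diagnostic has enough information. The results also bear on model checking.

- Under a correct model, $\sum_id_i^2$ exceeds $27D/\alpha$ with probability at most $\alpha$. Large total influence is therefore evidence against the model.
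- Many large values of $\hat k$ are not by themselves such evidence, as Example 1 shows.

### 4.1 Other Work on LOO Computation

Peruggia (1997) and Epifani, MacEachern and Peruggia (2008) relate the moments of $r_i$ to leverage and residuals in particular models. In the normal linear model, the trace of the hat matrix limits the number of high-leverage cases. This is the closest precedent for our count. Moment conditions describe a fixed model as $S\to\infty$, whereas Theorem 4 uses one value of $S$ for all models of a given size.

Vehtari, Gelman and Gabry (2017) develop the combination of Pareto smoothing with selective refitting. Vehtari and Bockting (2026) study further diagnostics and methods for cross-validation. Paananen et al. (2021) avoid refits by transforming the draws, and Silva and Zanella (2024) sample from a mixture of the $p_i$ to obtain finite asymptotic variance. These last two methods evaluate the full posterior density at new points, so our lower bounds do not apply to them. We know of no earlier matching bounds on the number of refits for this class of models.

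### 4.2 Other Bounds on Influence

Plummer (2025) develops Bayesian measures of leverage and influence and relates them to information criteria. For noiseless classification, learning curves of order $D/n$ without a logarithm are classical (Haussler, Kearns and Schapire, 1994). For noisy models such as logistic regression, the distribution-free guarantees that we know contain a logarithm or depend on the scale of the parameter (Kakade and Ng, 2005; Mourtada and Gaïffas, 2022; Baraud and Chen, 2024). Those guarantees are stronger in another respect, since they do not average over the prior.

Several of our tools have antecedents. The bound $\sum_ia_i\le D$ is a form of the virial identity. The votes combine stretching, as in Goodman and Weare (2010), with the competing exponential clocks of event-chain Monte Carlo (Michel, Kapfer and Krauth, 2014). The function $\varepsilon\log(1/\varepsilon)$ is familiar from dilation inequalities for log-concave measures (see Fradelizi, 2009).

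### 4.3 Limitations

We count refits and draws, but not the scalar likelihood evaluations used for voting. The lower bounds use steep logistic links and say nothing about typical applications. Each likelihood must depend on one linear predictor. Theorem 3 extends the influence bound to hierarchical models, but we have not proved that Algorithm 1 is reliable for them.

## Appendix A. Proof of Lemma 1

The pair $(\bar\theta,w)$ has density $\Pi(\bar\theta,w)=2^Dg(\bar\theta+w)g(\bar\theta-w)$. For any convex $F$, the function $s\mapsto F(\bar\theta+sw)+F(\bar\theta-sw)$ is even and convex, so it is nondecreasing for $s\ge0$. Hence each $\Delta_i$ is nondecreasing. It is also locally Lipschitz. The same observation, applied to the negative log prior, gives
$$
\Pi(\bar\theta,w)\,e^{-\sum_j\Delta_j(t)}\ge\Pi(\bar\theta,e^tw).
$$

Put
$$A_i(\bar\theta,w)=x_i^\top w\,\big[\ell_i'(x_i^\top(\bar\theta+w))-\ell_i'(x_i^\top(\bar\theta-w))\big]\ge0 .$$
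Then $\iint A_i\Pi=a_i$, and $\Delta_i'(t)=A_i(\bar\theta,e^tw)$ for almost every $t$. Given the pair, the $T_j$ are independent with continuous survival functions $e^{-\Delta_j}$. The probability of a vote for $i$ is therefore
$$
\int_0^\infty\!\!\iint A_i(\bar\theta,e^tw)\,e^{-\sum_j\Delta_j(t)}\,\Pi(\bar\theta,w)\,d\bar\theta\,dw\,dt
\;\ge\;\int_0^\infty e^{-Dt}a_i\,dt=\frac{a_i}D ,
$$
where we changed variables from $w$ to $e^tw$. These probabilities sum to at most one. ∎

## Appendix B. An Observation with Small Leverage

Fix the data and an index $i$, which we drop from the notation. If $x_i=0$, the ratio is constant and all our claims about this observation are trivial. Otherwise, let $\mu$ and $\nu$ be the densities of $\eta=x_i^\top\theta$ under $p_i$ and $g$. Marginals of log-concave densities are log-concave, and $\nu\propto\mu e^{-\ell}$.

Affine changes of $\eta$ preserve $a$, so assume that $\nu$ has mean zero and variance one. Such a log-concave density satisfies
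$$
\nu\le1,\qquad \nu(0)\ge\tfrac18,\qquad \Pr\nolimits_\nu(\pm\eta\ge0)\ge\tfrac1e,\qquad \Pr\nolimits_\nu(|\eta|>t)\le e^{1-t} \tag{2}
$$
(Lovász and Vempala, 2007, Section 5). Define
$$
\beta=\ell'(0),\qquad \psi(t)=\ell(t)-\ell(0)-\beta t\ge0,\qquad \rho=\nu e^{\psi}.
$$
The function $\rho$ is proportional to $\mu(t)e^{-\beta t}$, so it is log-concave. Since $a$ is finite by Lemma 1, it equals $\operatorname{Cov}_\nu(\eta,\ell'(\eta))$. Thus
$$
a=\int t\,\psi'(t)\,\nu(t)\,dt\ \ge\ \mathrm E_\nu\psi, \tag{3}
$$
where we used $t\psi'(t)\ge\psi(t)$. Let $a_+$ and $a_-$ be the contributions of the two half-lines to this integral.

**Lemma 7.** *If $a\le1/9$, then $\int\rho\le1+2a/(1-2ea)$.*

*Proof.* Take $L>0$ in the interior of the support of $\nu$. On $[0,L)$ define
$$R(t)=\int_t^L\rho,\qquad b=\rho/R,\qquad \omega=Re^{-\psi}.$$
The hazard $b$ is nondecreasing by log-concavity. Put $N=\int_0^L\nu$. Since $b\omega=\nu$ and $-\omega'=(b+\psi')\omega$, integration over $[0,L]$ gives
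$$
\int b\omega=N,\qquad \int\psi'\omega=R(0)-N,\qquad \int t\,b\,\psi'\omega\le a_+ .
$$
The functions $t$, $b$ and $\psi'$ are nonnegative and nondecreasing. Two applications of Chebyshev's integral inequality, with weight $\omega$, give
$$
a_+\ge\frac{\int t\omega}{(\int\omega)^2}\,N\,(R(0)-N)\ge\frac{N\,(R(0)-N)}{2R(0)} .
$$
The second step holds because $0\le\omega\le R(0)$ implies $\int t\omega\ge(\int\omega)^2/(2R(0))$.

Hence $R(0)-N\le2a_+/(1-2a_+/N)$ whenever $N>2a_+$. Let $L$ increase to the end of the support. By (2), the limit of $N$ is at least $1/e$, so $\int_0^\infty(\rho-\nu)\le2a_+/(1-2ea)$. Add the corresponding bound for the other half-line. ∎

**Lemma 8.** *Let $\varepsilon,\tau,\sigma$ be as in Algorithm 1. Suppose that $a\le\tau$, and that $\Pr(|\ell(\eta)-\ell(\tilde\eta)|>\sigma)<2/3$ for independent draws from $\nu$. Then there is an interval $J$ on which $-1\le\ell-\ell(0)\le2$, with*
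$$
\Pr\nolimits_\mu(J^c)\le\varepsilon/20,\qquad \Pr\nolimits_\nu(J^c)\le1/100 .
$$

*Proof.* Put $T=6\lambda>13$.

*The slope is small.* Suppose $|\beta|>1/T$. Since $1/(10T)=2\sigma$, we have $|\ell(\eta)-\ell(\tilde\eta)|>\sigma$ whenever $|\eta-\tilde\eta|>1/10$ and $\psi(\eta)+\psi(\tilde\eta)\le\sigma$. By (2), (3) and $\varepsilon\lambda^2\le4/e^2$, this has probability at least
$$1-\tfrac15-2\tau/\sigma=0.8-0.24\,\varepsilon\lambda^2>\tfrac23 .$$
This contradicts the hypothesis, so $|\beta|\le1/T$.

*The right endpoint.* Let $z=\max\{t\in[0,T]:\psi(t)\le1\}$. We claim that
$$
z\ge1/3,\qquad z\rho(z)\le4\tau . \tag{4}
$$

Suppose first that $z=T$. On $[T-1,T]$ we have $\nu\ge\min\{\nu(0),\nu(T)\}$. As $e^{2-T}<1/8$, it follows from (2) that $\nu(T)\le e^{2-T}$. Thus $z\rho(z)\le Te^{3-T}=6e^3\lambda\varepsilon^6\le4\tau$.

Suppose next that $z<T$, so that $\psi(z)=1$. Then $a\ge\Pr_\nu(\eta\ge z)\ge1/e-z$, which gives $z\ge1/3$. On $[0,z]$, convexity gives $t\ge z\psi(t)$, and log-concavity gives $\rho\ge\min\{\rho(0),\rho(z)\}$. Therefore
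$$
a\ge\int_0^zt\psi'e^{-\psi}\rho\,dt\ \ge\ z\min\{\rho(0),\rho(z)\}\int_0^1se^{-s}ds\ \ge\ \tfrac14z\min\{\rho(0),\rho(z)\}.
$$
Since $z\rho(0)\ge1/24>4\tau$, the minimum must be $\rho(z)$. This proves (4).

*The tail.* The function $\kappa=\nu e^{\ell-\ell(0)}$ is log-concave and proportional to $\mu$. Jensen's inequality gives $\int\kappa\ge1$. From $\kappa(z)\le e\rho(z)$ and (4),
$$\kappa(z)/\kappa(0)\le96e\tau\le\sqrt\varepsilon .$$
For $t>z$, log-concavity now yields $\kappa(t)\le\kappa(z)e^{-\lambda(t-z)/(2z)}$. Hence
$$
\int_z^\infty\mu\le\int_z^\infty\kappa\le\frac{2z\kappa(z)}\lambda\le\frac{8e\tau}\lambda\le\frac\varepsilon{40}.
$$

Define the left endpoint of $J$ in the same way. On $J$ we have $|\beta t|\le1$ and $0\le\psi\le1$. Finally, $\Pr_\nu(J^c)\le a+e^{1-T}\le1/100$. ∎

## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Condition on $y_{-i}$. This fixes the density $\mu$ of the unstandardized linear predictor, and $y_i$ has density $q(y)=\int f(y\mid\eta)\mu(\eta)\,d\eta$.

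Let $\eta,\tilde\eta$ be independent draws from $\mu$, let $\bar\eta$ be their midpoint, and write $\langle\cdot\rangle$ for the average over them. For a fixed value $y$ of $y_i$, put
$$
U=\frac{\sqrt{f(y\mid\eta)f(y\mid\tilde\eta)}}{q(y)},\qquad V=\frac{f(y\mid\bar\eta)}{q(y)} .
$$
Then $\langle U^2\rangle=1$ and $\langle U\rangle=1-d_i^2$. Log-concavity gives $V\ge U$, so $(V-U)^2\le V^2-U^2$. Consequently, whenever $\langle V^2\rangle$ is finite,
$$
d_i^2=\tfrac12\langle(1-U)^2\rangle\le\langle(1-V)^2\rangle+\langle(V-U)^2\rangle\le2(\langle V^2\rangle-1)+2(1-\langle V\rangle).
$$
We claim that
$$
d_i^2\le27a+2(1-\langle V\rangle). \tag{5}
$$

Suppose $a\le1/9$. In the standardized coordinate of Appendix B, the linear part of $\ell$ cancels, and
$$
\langle V^2\rangle=\iint\rho(s)\rho(t)\,e^{-2\psi((s+t)/2)}\,ds\,dt\le\Big(1+\frac{2a}{1-2ea}\Big)^2
$$
by Lemma 7. The function $2[(1+2a/(1-2ea))^2-1]$ is convex on $[0,1/9]$, vanishes at zero, and is below 3 at $1/9$. It is thus at most $27a$, which proves (5) in this case.

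Suppose $a>1/9$. By log-concavity and Cauchy–Schwarz, the density of $\bar\eta$ at $t$ is
$$
2\int\mu(t+s)\mu(t-s)\,ds\le2\mu(t)\int\sqrt{\mu(t+s)\mu(t-s)}\,ds\le2\mu(t).
$$
Hence $\langle V\rangle\le2$, and the right side of (5) is at least one.

Now average (5) over $y$ with density $q$. The last term vanishes, because
$$\int q(y)\langle V\rangle\,dy=\Big\langle\int f(y\mid\bar\eta)\,dy\Big\rangle=1 .$$
Average over $y_{-i}$, sum over $i$, and apply Lemma 1. ∎

**Proof of Theorem 3.** Let $F_i$ be the density of $y_i$ given $(\theta,\phi)$. For a set $A$ not containing $i$, let $q_{i\mid A}$ and $q_{i\mid A,\phi}$ be its densities given $y_A$ and given $(y_A,\phi)$.

Let $\tilde F_i$ be a conditionally independent copy of $F_i$ given $y_{-i}$. By (1) and the convexity of $H^2$,
$$
\mathrm E\,d_i^2\le2\,\mathrm E\,H^2(F_i,\tilde F_i)\le4\,\mathrm E\,H^2(F_i,q_{i\mid A}).
$$
The second step uses $\mathrm E\|X-\tilde X\|^2\le2\mathrm E\|X-v\|^2$, for independent copies $X,\tilde X$ and fixed $v$ in $L^2$, conditionally on $y_{-i}$. The triangle inequality and $H^2\le\mathrm{KL}/2$ then give
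$$
\mathrm E\,d_i^2\le8\,\mathrm E\,H^2(F_i,q_{i\mid A,\phi})+4I(\phi;y_i\mid y_A).
$$

Order the observations uniformly at random. Take $i$ to be the $j$th and $A$ to be its predecessors. Apply Theorem 2 and (1) to the first $j$ observations, given $\phi$. Since $i$ is uniform among them,
$$
\frac1n\,\mathrm E\sum_id_i^2\le\frac{216D}j+4I_j ,
$$
where $I_j\ge0$ is the averaged conditional information. The chain rule gives $\sum_jI_j=I(\phi;y)$. Multiplying by $j$ and summing, we obtain
$$\frac{n+1}2\,\mathrm E\sum_id_i^2\le216Dn+4nI(\phi;y).\qquad∎$$

## Appendix D. Proof of Theorem 4

Fix the data and let $\pi_i=\Pr(|\ell_i(\eta_i)-\ell_i(\tilde\eta_i)|>\sigma)$.

*Reliability.* Each observation falls into one of three cases.

1. If $a_i>\tau$, Lemma 1 and the Chernoff bound show that step 2 misses it with probability at most $e^{-K\tau/(8D)}$.
2. If $\pi_i\ge2/3$, Hoeffding's inequality shows that the criterion in step 3 fails with probability at most $e^{-K/18}$.
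3. Otherwise Lemma 8 applies.

In the third case, rescale the ratios so that $r=e^{\ell-\ell(0)}$ in the coordinate of Appendix B, and put $Z=\mathrm E_g r\ge1$. Except with probability $e^{-S/3}$, more than half of the draws lie in $J$. The truncation level in step 4 then lies in $[e^2,e^5]$. Moreover,
$$
(1-\varepsilon/20)Z\le\mathrm E_g\min(r,e^2)\le\mathrm E_g\min(r,e^5)\le Z .
$$
Apply Hoeffding's inequality, with deviation $\varepsilon/2$, to these two fixed truncations. Except with further probability $2\exp(-S\varepsilon^2/(2e^{10}))$, the average in step 4 lies between $(1-0.55\varepsilon)Z$ and $(1+0.5\varepsilon)Z$. Its logarithm is then within $\varepsilon$ of $\log Z$.

For $C$ large enough, the failure probability in each case is at most $\delta/n$. A union bound proves reliability.

*Number of refits.* There are at most $K$ votes, so step 2 makes at most $2D/\tau$ refits. By Markov's inequality, step 3 selects $i$ with probability at most $2\pi_i$.

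If the two log likelihoods in a pair differ by more than $\sigma$, then $|\log(p_i/g)|>\sigma/2$ at one of the two draws. At that draw, $|\sqrt{p_i/g}-1|\ge1-e^{-\sigma/4}\ge\sigma/5$. Since $\mathrm E_g(\sqrt{p_i/g}-1)^2\le2d_i^2$, we get $\pi_i\le100d_i^2/\sigma^2$.

By Theorem 2, the expected number of refits under the model is at most
$$\frac{2D}\tau+\frac{5400D}{\sigma^2}.$$
Both terms are $O(D/(\varepsilon\lambda))$, because $\varepsilon\lambda^3$ is bounded. ∎

## Appendix E. Proofs of Theorems 5 and 6

Both proofs use the following two-point argument. Fix data $y$, an index $i$, and two models whose values of $\mathrm{elpd}_i$ differ by more than $2\varepsilon$. Suppose that the information the procedure can use for $i$, apart from a refit of $i$, has laws within total variation $\xi$ under the two models. Then, under the first model,
$$
\Pr(i\text{ is refitted})\ge1-2\delta-\xi . \tag{6}
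$$
To see this, consider the event that $i$ is not refitted and its estimate is accurate for the first model. It has probability at most $\delta$ under the second model, and hence at most $\delta+\xi$ under the first. An inaccurate estimate has probability at most $\delta$ under the first.

**Proof of Theorem 5.**

*Caps in one ball.* Let $D_0=\lceil8\lambda\rceil\le9\lambda$. For a unit vector $u\in\mathbb R^{D_0}$ and $b\in[0,1/2]$, consider the half-space $\{u^\top\theta>b\}$. Let $v(b)$ and $s(b)$ be its probabilities under the uniform distributions on the unit ball and the unit sphere.

We have $v(b)\le s(b)\le e^{-D_0b^2/2}$ (Ball, 1997, Lemma 2.2). Thus $v(0)=1/2$ and $v(1/2)\le\varepsilon$, and we can choose $b\in(0,1/2)$ with $v(b)=6\varepsilon$.

The marginal densities for the ball and sphere are $c_1(1-t^2)^{(D_0-1)/2}$ and $c_2(1-t^2)^{(D_0-3)/2}$, with $c_1\ge c_2$. The average of $1-t^2$ on $[b,1]$ is at least $5/12$. Chebyshev's integral inequality gives $v(b)\ge\frac5{12}s(b)$, so $s(b)\le15\varepsilon$.

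Choose $N=\lfloor1/(60\varepsilon)\rfloor$ independent uniform directions $u_1,\dots,u_N$. Let $v_i$ be the fraction of the ball covered by cap $i$ and by no other. A random cap contains any given point with probability at most $s(b)$, so
$$\mathrm E\,v_i\ge6\varepsilon(1-Ns(b))\ge4.5\varepsilon .$$
Since $v_i\le6\varepsilon$, we have $\Pr(v_i\ge3\varepsilon)\ge1/2$. Fix directions for which at least $N/2$ indices satisfy $v_i\ge3\varepsilon$, and call those indices *exposed*. The uncovered fraction of the ball is $v_0\ge1-6N\varepsilon\ge0.9$.

*The model.* Take the uniform prior on a product of $B=\lfloor D/D_0\rfloor$ such balls, with a cube for any remaining coordinates. For each block $\theta^{(l)}$, include $N$ observations with
$$\Pr(y_{li}=1\mid\theta)=\operatorname{logit}^{-1}\big(\gamma(u_i^\top\theta^{(l)}-b)\big).$$
Since $BN\le n$, we can complete the data with fair coin flips having zero covariates. As $\gamma\to\infty$, the nonconstant likelihoods converge boundedly, almost everywhere, to indicators of half-spaces.

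*The alternative.* Fix one of the finitely many data sets with positive limiting probability. Consider an exposed observation $i$ in a block whose responses are all zero. Then
$$
\mathrm{elpd}_i\to-\log(1+v_i/v_0)\le-\log(1+3\varepsilon)<-2\varepsilon .
$$
Form a second model by restricting the prior to the complement of cap $i$ in that block. This prior is log-concave, and under it $\mathrm{elpd}_i\to0$.

In the limit, the likelihood of observation $i$ already imposes this restriction. By dominated convergence, $g$ and every $p_j$ with $j\ne i$ have the same total variation limits in both models. Each $\mathrm{elpd}_j$ with $j\ne i$ also has the same limit in both. For large $\gamma$, its exact value in the first model is therefore an admissible refit answer in the second.

As $n$ and $S$ are fixed, (6) applies with $\xi\to0$, uniformly over procedures. For large $\gamma$, each such observation is refitted with probability at least $1/3$. The expected number of such observations has limit at least $0.9BN/2$. Finally, $B\ge D/(18\lambda)$ and $N\ge1/(120\varepsilon)$. ∎

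**Proof of Theorem 6.** With probability tending to one, all responses in Example 1 agree. By symmetry, take them to be 1. Fix $i$ and recall that $\mathrm{elpd}_i\to0$.

For restriction 1, form a second model by changing the link of every observation $j\ne i$. Keep the logistic link for $\eta\ge\sqrt\gamma$. Below that point, continue $\log f(1\mid\eta)$ along its tangent line, and set $f(0\mid\eta)=1-f(1\mid\eta)$.

Both probabilities are positive, and $f(1\mid\cdot)$ is log-concave. The function $f(0\mid\cdot)$ is concave to the left of $\sqrt\gamma$, log-concave to the right, and continuously differentiable. It is therefore log-concave too.

The tangent has slope at most $e^{-\sqrt\gamma}$. Hence the modified likelihoods $f(1\mid x_j\theta)$ tend to one for every $\theta$, and $\mathrm{elpd}_i\to-\log2$ in the second model. In both models, $g$ and all $p_j$ with $j\ne i$ tend to the half-normal distribution, and $\mathrm{elpd}_j\to0$. With probability tending to one, all their draws exceed $\gamma^{-1/2}$, where the two sets of likelihoods coincide. So (6) applies with $\xi\to0$.

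For restriction 2, instead set $x_j=0$ for all $j\ne i$. The posterior has the same half-normal limit, $(x_i,y_i,f_i)$ is unchanged, and $\mathrm{elpd}_i=-\log2$. Again (6) applies with $\xi\to0$.

Neither construction changes the prior. Summing over $i$ gives at least $(1-2\delta-o(1))n$ expected refits. ∎

## Appendix F. The Pareto Fit in Example 1

Let $z_1\le\dots\le z_M$ be the excesses of the $M=\lfloor\min(0.2S,3\sqrt S)\rfloor\ge5$ largest ratios over the next ratio. Put $z^*=z_{\lfloor M/4+1/2\rfloor}$. With positive shapes denoting heavy tails, the estimate of Zhang and Stephens (2009) is $M^{-1}\sum_j\log(1+\hat bz_j)$. Here $\hat b$ is a weighted average of the grid points
$$
\frac{\sqrt{G/(l-1/2)}-1}{3z^*}-\frac1{z_M},\qquad l=1,\dots,G,
$$
and $G$ depends only on $M$. Whatever the weights, $\hat bz_M\ge c_Gz_M/z^*-1$ for a constant $c_G>0$.

In Example 1, $r_i(\theta)=1+e^{-x_i\theta}$. If $\theta_{(1)}<\theta_{(2)}$ are the two smallest draws, then for every $i$,
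$$
z_M/z^*\ge z_M/z_{M-1}\ge e^{\gamma(\theta_{(2)}-\theta_{(1)})}.
$$
The draws converge in total variation to a half-normal sample, so the right side tends to infinity in probability. Hence $\hat b>0$ with probability tending to one, and the estimate is then at least $M^{-1}\log(1+\hat bz_M)$. This diverges simultaneously for all $i$. PSIS applies a fixed increasing affine shrinkage to the estimate, so $\min_i\hat k_i\to\infty$ in probability. ∎

## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

Baraud, Y. and Chen, J. (2024). Robust estimation of a regression function in exponential families. *Journal of Statistical Planning and Inference* 233.

Epifani, I., MacEachern, S. N. and Peruggia, M. (2008). Case-deletion importance sampling estimators: Central limit theorems and related results. *Electronic Journal of Statistics* 2.

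Fradelizi, M. (2009). Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electronic Journal of Probability* 14.

Gelfand, A. E., Dey, D. K. and Chang, H. (1992). Model determination using predictive distributions with implementation via sampling-based methods. In *Bayesian Statistics 4*.

Goodman, J. and Weare, J. (2010). Ensemble samplers with affine invariance. *Communications in Applied Mathematics and Computational Science* 5.

Haussler, D., Kearns, M. and Schapire, R. E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14.

Ionides, E. L. (2008). Truncated importance sampling. *Journal of Computational and Graphical Statistics* 17.

Kakade, S. M. and Ng, A. Y. (2005). Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems* 17.

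Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.

Michel, M., Kapfer, S. C. and Krauth, W. (2014). Generalized event-chain Monte Carlo: Constructing rejection-free global-balance algorithms from infinitesimal steps. *Journal of Chemical Physics* 140.

Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research* 23.

Paananen, T., Piironen, J., Bürkner, P.-C. and Vehtari, A. (2021). Implicitly adaptive importance sampling. *Statistics and Computing* 31.

Peruggia, M. (1997). On the variability of case-deletion importance sampling weights in the Bayesian linear model. *Journal of the American Statistical Association* 92.

Plummer, M. (2025). Bayesian measures of leverage and influence. arXiv:2503.19996.

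Silva, L. and Zanella, G. (2024). Robust leave-one-out cross-validation for high-dimensional Bayesian models. *Journal of the American Statistical Association* 119.

Vehtari, A. and Bockting, F. (2026). When can we trust Bayesian cross-validation computation? Diagnostics and new methods. arXiv:2611.41286.

Vehtari, A., Gelman, A. and Gabry, J. (2017). Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC. *Statistics and Computing* 27.

Vehtari, A., Simpson, D., Gelman, A., Yao, Y. and Gabry, J. (2024). Pareto smoothed importance sampling. *Journal of Machine Learning Research* 25. arXiv:1507.02646.

Zhang, J. and Stephens, M. A. (2009). A new and efficient estimation method for the generalized Pareto distribution. *Technometrics* 51.
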